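# Minimax Error of LDA for Covariances with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact limiting minimax error for classifying two Gaussian populations when the dimension $p$ is proportional to the sample size $n$. The means are unrestricted, and the common covariance matrix is known only to have its eigenvalues in a given interval. The lower bound holds for all classifiers. It is attained by a tuning-free rule that keeps the sample eigenvectors and corrects the sample eigenvalues. The same rule is asymptotically optimal, at every parameter sequence, among all classifiers invariant under rigid motions. When $p\ge n$, the least favourable covariance is a multiple of the identity apart from a vanishing fraction of smaller eigenvalues. We also find the exact condition number beyond which Fisher's rule cannot be improved in the worst case.

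## 1. Introduction

Linear discriminant analysis (LDA) is one of the basic methods of supervised learning [8]. When the number of features is comparable to the number of examples, the sample covariance matrix is inaccurate or singular, and LDA is usually regularized [9].

Random matrix theory gives the limiting error of many such rules. It does not by itself say whether a different classifier, linear or not, could do better.

The problem studied here is the following. We observe $n_0$ points from $N(\mu_0,\Sigma)$ and $n_1$ points from $N(\mu_1,\Sigma)$ in $\mathbb R^p$, with $n=n_0+n_1$ and $p/n\to\gamma$. We know only that the Mahalanobis distance between the classes is at least $\Delta$ and that the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. What is the smallest error that a classifier can guarantee?

Earlier work falls into two groups. The first studies worst-case error. Das Gupta [5] proved minimaxity results for known $\Sigma$, and within an invariant class of rules for unknown $\Sigma$. Bickel and Levina [1] considered the above eigenvalue class, with the means also confined to a compact subset of $\ell^2$, and compared Fisher's rule with naive Bayes. Dobriban and Wager [7] made this comparison for $p/n\to\gamma$ and random means. Cai and Zhang [2] obtained minimax rates under sparsity.

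The second group computes exact limits for particular rules. Fisher's rule was treated by Deev [6], and ridge rules in [7, 18]. Serdobolskii [14] optimized over mixtures of ridge rules, Lolas [12] over eigenvalue shrinkers under random means, and Sifaou, Kammoun and Alouini [15] over corrections of finitely many spikes. These results give optimality inside a chosen family. To our knowledge, the minimax error over all classifiers has remained unknown.

This paper finds it for every $\gamma$, $\kappa$ and $\Delta$. The main step is a lower bound for an arbitrary bounded population spectrum. If the population is rotated at random, then asymptotically the only part of the discriminant direction that the data reveal has the form $f(S)\hat d$. Here $S$ is the pooled sample covariance and $\hat d$ is the difference of the sample means. The proof combines a score identity on the orthogonal group with a resolvent estimate.

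Section 2 defines the problem and the classifier. Section 3 gives the optimal error at each parameter sequence, and Section 4 gives the minimax error. Section 5 identifies least favourable covariances and closed forms. Section 6 lists numerical values, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Binary Classification and the RSLDA Classifier

Write $\theta=(\mu_0,\mu_1,\Sigma)$ and $d=\mu_0-\mu_1$. A classifier $\psi$ is any measurable, possibly randomized, function of the training sample and a new point $x$, with values in $\{0,1\}$. Its error, averaged over the training sample, is
$$
\mathrm{Err}(\psi,\theta)=\tfrac12\sum_{y=0,1}P_\theta\big(\psi\ne y\mid x\sim N(\mu_y,\Sigma)\big).
$$
Fix $\Delta>0$ and $\kappa\ge1$, and put $\tau=1/\kappa$. The parameter class and the minimax error are
$$
\Theta=\{\theta:\ d^T\Sigma^{-1}d\ge\Delta^2,\ \tau I\preceq\Sigma\preceq I\},\qquad
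\mathcal R_n=\inf_\psi\sup_{\theta\in\Theta}\mathrm{Err}(\psi,\theta).
$$
Any other eigenvalue interval reduces to this one by rescaling.

The *ridge-span LDA* (RSLDA) classifier has three steps.

1. Reserve $\lfloor\sqrt n\rfloor$ points from each class. Compute $\hat d$ and $S$ from the other points.
2. Form the subspace $W=\mathrm{span}\{(S+jI)^{-1}\hat d:\ j=1,\dots,\lfloor n^{1/4}\rfloor\}$.
3. Project the reserved points and $x$ onto $W$, and apply Fisher's rule there.

The result is a linear rule with weight vector $f(S)\hat d$ for a data-dependent function $f$. It uses neither $\Delta$ nor $\kappa$.

## 3. Limit of the Optimal Error

**Assumption 1.** $p/n\to\gamma\in(0,\infty)$ and $n_0n_1/n^2\to\rho\in(0,1/4]$.

Balanced samples have $\rho=1/4$.

**Assumption 2.** The eigenvalues $t_1,\dots,t_p$ of $\Sigma$ lie in $[\tau,1]$.

**Assumption 3.** Let $d_i$ be the coordinates of $d$ in a corresponding orthonormal eigenbasis. Then
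$$
\frac1n\sum_i\delta_{t_i}\to H,\qquad \rho\sum_i\frac{d_i^2}{t_i}\,\delta_{t_i}\to A
$$
weakly, where $A$ is a finite nonzero measure.

The mass of $H$ is $\gamma$, and the mass $|A|$ is the limit of $\rho\,d^T\Sigma^{-1}d$. Assumption 3 holds along a subsequence whenever the Mahalanobis distance stays away from $0$ and $\infty$.

We use two published facts. Let $Y$ be $N\times p$ with independent $N(0,\Sigma/N)$ rows, where $N/n\to1$. By the Marchenko–Pastur theorem [16], the spectral distribution of $YY^T$ converges to a law on $[0,\infty)$ with Stieltjes transform $-1/\zeta(\xi)$. For $\xi\in\mathbb C^+$, $\zeta(\xi)$ is the unique solution in $\mathbb C^+$ of
$$
\xi=\zeta\Big(1-\int\frac{t}{t-\zeta}\,H(dt)\Big).\tag{3.1}
$$
By [17, Theorem 1.1], this transform extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$. So does $\zeta$, because (3.1) keeps it bounded on bounded sets.

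Define the bulk $\mathcal B=\{x>0:\operatorname{Im}\zeta(x)>0\}$, which is open and bounded. For $x\in\mathcal B$, let
$$
I_j(x)=\int\frac{t^j}{|t-\zeta(x)|^2}\,A(dt),\qquad j=0,1,2.
$$
With $\Phi$ the standard normal distribution function, set
$$
V(H,A)=|A|-\frac1\pi\int_{\mathcal B}\Big(I_0-\frac{I_1^2}{1+I_2}\Big)\operatorname{Im}\zeta\,dx,
\qquad
\mathcal E(V)=\Phi\Big(-\frac12\sqrt{V/\rho}\Big).\tag{3.2}
$$

**Theorem 1.** If $\theta_n$ satisfies Assumptions 1–3, then
$$\limsup_n\mathrm{Err}(\mathrm{RSLDA},\theta_n)\le\mathcal E(V(H,A)).$$

*Proof.* See Appendix A.

**Theorem 2.** Let $\theta_n$ satisfy Assumptions 1–3, and let $\mathcal O_n$ be the set of its images under rigid motions of $\mathbb R^p$. Then
$$
\liminf_n\ \inf_\psi\sup_{\theta\in\mathcal O_n}\mathrm{Err}(\psi,\theta)\ge\mathcal E(V(H,A)).
$$

*Proof.* See Appendix B.

A classifier invariant under rigid motions has constant error on $\mathcal O_n$. Hence the error of RSLDA converges to $\mathcal E(V(H,A))$, and no invariant classifier has a smaller limit at any such sequence. This covers, for example, nearest-neighbour rules, support vector machines with radial kernels, and all eigenvalue shrinkage rules. The bound holds even if the classifier is told $H$ and $A$.

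## 4. The Minimax Error

Put $a=\rho\Delta^2$ and
$$
V_*=\inf\{V(H,A):\ H,A\text{ are measures on }[\tau,1]\text{ of masses }\gamma,\ a\}.\tag{4.1}
$$

**Theorem 3.** Under Assumption 1, both $\mathcal R_n$ and $\sup_{\theta\in\Theta}\mathrm{Err}(\mathrm{RSLDA},\theta)$ converge to $\mathcal E(V_*)$.

*Proof.* Every pair in (4.1) is the limit of a sequence in $\Theta$. To see this, place $\lfloor\sqrt p\rfloor$ eigenvalues on a uniform grid of $[\tau,1]$, use their coordinates to approximate $A$, and use the other eigenvalues to approximate $H$. Theorem 2 then gives $\liminf\mathcal R_n\ge\mathcal E(V_*)$.

Conversely, take any $\theta_n\in\Theta$. After passing to a subsequence, either Assumption 3 holds with $|A|\ge a$, or $|d|\to\infty$.

In the first case, the ratio in (A.5) shows that multiplying $A$ by a factor greater than one cannot decrease $V$. Thus $V(H,A)\ge V_*$, and Theorem 1 applies.

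In the second case, $\|S\|$ and $|\hat d-d|$ are $O_P(1)$. So $w=(S+I)^{-1}\hat d$ satisfies $(w^Td)^2/w^T\Sigma w\to\infty$ in probability. The error tends to zero by (A.6). ∎

## 5. Least Favourable Covariances and Closed Forms

The next theorem eliminates $H$ from (4.1). Its hypothesis holds for every $\kappa$ when $\gamma\ge1$.

**Theorem 4.** If $\kappa(1-\gamma)\le1$, then $V(H,A)\ge V(\gamma\delta_1,A)$ for every pair in (4.1). Moreover,
$$
V_*=\min_{|A|=a}\int_{(1-\sqrt\gamma)^2}^{(1+\sqrt\gamma)^2}\frac{I_1^2}{1+I_2}\,\frac{\sqrt{4\gamma-(x-1-\gamma)^2}}{2\pi}\,dx,\tag{5.1}
$$
where
$$
I_j(x)=\int_{[\tau,1]}\frac{t^j\,A(dt)}{(1-t)x+t(\gamma-1+t)}.
$$

*Proof.* See Appendix C.

The hardest populations therefore have almost all their eigenvalues at the top of the allowed interval. The remaining eigenvalues act as small spikes.

For the closed forms, let $\kappa>1$ and $s=1-\tau$. Define
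$$
U(t)=a-\frac{2a\gamma}{E_t+\sqrt{E_t^2-4\gamma(1-t)^2}},\qquad E_t=\gamma+(1-t)^2+at^2.
$$
Let $z_R$ be the positive root of
$$
Q(z)=s^2z^2+\big(s^2-\gamma(1+\tau)\big)z-2\gamma\tau^2,
$$
and put
$$
a_R=\kappa^2(\tau+z_R)\Big(s-\frac{\gamma}{1+z_R}\Big).
$$

The *strength* of a direction $w$ is the limit of $\rho(w^Td)^2/w^T\Sigma w$. With the best sign and intercept, strength $V$ gives error $\mathcal E(V)$. For $\gamma<1$, Fisher's rule with a bias-corrected intercept has limiting error $\mathcal E(V_F)$ at distance $\Delta$ [18, Proposition 2.1], where
$$V_F=\frac{a^2(1-\gamma)}{a+\gamma}.$$

**Theorem 5.**

1. Let $\gamma<1$. If $\kappa\ge(1+a)/(1-\gamma)$, then $V_*=V_F$. Otherwise $V_*>V_F$.
2. If $\kappa(1-\gamma)-1<a\le a_R$, then $V_*=U(\tau)$. For every pair in (4.1), some ridge direction $(S+\lambda I)^{-1}\hat d$ with $\lambda>0$ has strength at least $V_*$.
3. If $\kappa(1-\gamma)\le1$ and $a>a_R$, there is a pair in (4.1) at which the ridge direction has strength less than $V_*$ for every fixed $\lambda>0$.

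*Proof.* See Appendix C.

In both closed forms, one small spike aligned with $d$ is least favourable. Kiefer and Schwartz [10] used covariances of this shape in their admissibility proofs.

## 6. Numerical Values

The table gives the limiting minimax error for balanced samples and $\Delta=4$. The entries come from Theorem 5, and from $V_*=U(1)$ when $\kappa=1$. They are not simulation results.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|---|
| $\gamma=1/2$ | 0.030 | 0.047 | 0.075 | 0.091 |
| $\gamma=2$ | 0.051 | 0.118 | 0.226 | 0.361 |

In the first row, the error reaches that of Fisher's rule at $\kappa=10$ and stays there for all larger $\kappa$.

## 7. Conclusion

For two Gaussian classes in proportional dimension, the results are as follows.

1. The minimax error is $\mathcal E(V_*)$ for all $\gamma$, $\kappa$ and $\Delta$, and one classifier attains it in all cases.
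2. Correcting the sample eigenvalues is asymptotically optimal among all learning rules invariant under rigid motions.
3. For $\gamma\ge1$, small spikes are least favourable, and a single ridge penalty suffices exactly when $a\le a_R$.
4. For $\gamma<1$, Fisher's error can be improved in the worst case exactly when $\kappa<(1+a)/(1-\gamma)$.

When $\kappa(1-\gamma)>1$ and $a>a_R$, we have not simplified (4.1) further. Non-Gaussian classes and more than two classes are natural next cases.

## Appendix A. Resolvent Estimates and Proof of Theorem 1

Assumptions 1–3 hold in Appendices A and B. Let $Y$ be as in Section 3 and $S=Y^TY$. Let $m=(\sqrt\rho+o(1))d$, let $\hat m\sim N(m,(1+o(1))\Sigma/n)$ be independent of $Y$, and put $\beta=\Sigma^{-1}m$.

We use the standard bounds $\|S\|\le(1+\sqrt\gamma)^2+o_P(1)$ and $\mathbb E\|S\|=O(1)$. For continuous $f$, in probability and in mean,
$$
\beta^Tf(\Sigma)\beta\to\int\frac ft\,dA,\qquad
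\beta^Tf(\Sigma)\hat m\to\int f\,dA,\qquad
\hat m^Tf(\Sigma)\hat m\to\int tf\,d(A+H).\tag{A.1}
$$

The first lemma is a standard leave-one-out calculation; compare [13].

**Lemma 1.** For $j=1,2$, let $C_j=f_j(\Sigma)$, where $f_j$ is continuous on $[\tau,1]$ and either is positive or has nowhere vanishing imaginary part. Put
$$
R_j=(S+C_j)^{-1},\quad e_j=\frac1{1+N^{-1}\mathbb E\operatorname{tr}\Sigma R_j},\quad
\Pi_j=(e_j\Sigma+C_j)^{-1},\quad \chi=\frac1N\mathbb E\operatorname{tr}\Sigma R_1R_2.
$$
These quantities are bounded. Up to $o(1)$ in operator norm,
$$
\mathbb ER_j=\Pi_j,\qquad \mathbb ER_1R_2=\Pi_1\Pi_2(I+e_1e_2\chi\Sigma),\tag{A.2}
$$
$$
e_j\Sigma\,\mathbb ER_j=\mathbb ESR_j,\qquad e_1e_2\,\mathbb ER_1\Sigma R_2=\mathbb ER_1SR_2.\tag{A.3}
$$
The trace of any of these random matrices against a deterministic matrix of bounded trace norm has variance $O(1/n)$.

*Proof.* Both $\|R_j\|$ and $\|YR_j\|^2=\|R_j^*(I-C_jR_j)\|$ are bounded. Hence $Y\mapsto R_j$ is Lipschitz from the Frobenius norm to the operator norm. Since $SR_j=I-C_jR_j$, the Gaussian Poincaré inequality gives the variance claim.

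Let $y$ be a row of $Y$, and let $R_j^-$ be the resolvent without that row. The Sherman–Morrison formula gives
$$
R_j=R_j^--\hat e_jR_j^-yy^TR_j^-,\qquad R_jy=\hat e_jR_j^-y,\qquad
\hat e_j=\frac1{1+y^TR_j^-y}=1-y^TR_jy.
$$
Gaussian quadratic forms concentrate, so $1/\hat e_j-1/e_j\to0$ and $y^TR_1^-R_2^-y-\chi\to0$ in every $L^q$, $q<\infty$. Since $|\hat e_j|\le1+C|y|^2$, the number $e_j$ is bounded and $\hat e_j-e_j\to0$ in every such $L^q$. Either $e_j$ and $f_j$ are positive, or their imaginary parts have the same sign. So $\Pi_j$ is bounded.

For a bounded vector $b$ independent of $y$, the variable $\sqrt N\,b^Ty$ has bounded moments. Thus replacing $R_j$ by $R_j^-$ changes $\mathbb ER_j$, $\mathbb ER_1R_2$ and $\mathbb ER_1\Sigma R_2$ by $O(1/N)$. Writing $S$ as a sum over rows and testing against unit vectors gives, up to $o(1)$,
$$
\mathbb ER_jS=e_j(\mathbb ER_j)\Sigma,\qquad \mathbb ER_1SR_2=e_1e_2\mathbb ER_1\Sigma R_2,
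$$
$$
\mathbb ER_1R_2S=e_2(\mathbb ER_1R_2)\Sigma-e_1e_2\chi(\mathbb ER_1)\Sigma.
$$
The first line gives (A.3). Substituting $R_jS=I-R_jC_j$ gives (A.2). ∎

Now take $R=(S-\xi)^{-1}$ with $\xi\in\mathbb C^+\cup(-\infty,0)$. Then
$$e=\mathbb E\hat e+o(1)=-\xi N^{-1}\mathbb E\operatorname{tr}(YY^T-\xi)^{-1}+o(1)\to\xi/\zeta.$$
Therefore
$$
\mathbb ER=\frac\zeta\xi(\Sigma-\zeta)^{-1}+o(1),\qquad \mathbb ESR=\Sigma(\Sigma-\zeta)^{-1}+o(1).\tag{A.4}
$$

The function $1/(t-\zeta(\xi))$ maps $\mathbb C^+$ to itself and is asymptotic to $-1/\xi$. It is therefore the Stieltjes transform of a probability measure $\nu_t$. For $\xi<0$ we have $\zeta<0$, so this transform is real and at most $1/t$. Hence $\nu_t$ is carried by $(0,\infty)$. It is a size-biased form of the eigenvector overlap law of Ledoit and Péché [11]. Define
$$
M_0=\int\nu_t\,A(dt),\qquad M_1=\int t\nu_t\,A(dt),\qquad M_2=\int t^2\nu_t\,(A+H)(dt),
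$$
and let $\varphi_*=dM_1/dM_2\in[0,\kappa]$.

**Lemma 2.**

(a) The $M_j$ have compact support and have positive continuous densities on $\mathcal B$. Let $\varphi$ be bounded, and continuous except at finitely many points of $\mathcal B$. Then $\beta^TS\varphi(S)\beta$, $\beta^TS\varphi(S)\hat m$ and $\hat m^TS\varphi(S)\hat m$ converge in probability to $\int\varphi\,dM_0$, $\int\varphi\,dM_1$ and $\int\varphi\,dM_2$.

(b) The measure $r=M_0-\varphi_*^2M_2$ is nonnegative and is carried by $\mathcal B$. Also
$$
V(H,A)=\int\varphi_*^2\,dM_2=\sup_\varphi\Big\{2\int\varphi\,dM_1-\int\varphi^2dM_2\Big\}
=\sup_\varphi\frac{(\int\varphi\,dM_1)^2}{\int\varphi^2dM_2}.\tag{A.5}
$$

*Proof.* By (A.1), (A.4) and concentration, the Stieltjes transforms of the three spectral measures in (a) converge to those of the $M_j$. Since $\|S\|$ is bounded with high probability, the measures converge weakly and the limits have compact support. For the mixed term, use polarization.

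On the open set $\{x>0:\zeta(x)\ne t\}$, Stieltjes inversion shows that $\nu_t$ has density $\operatorname{Im}\zeta/(\pi|t-\zeta|^2)$. By (3.1), the measure $\int t^2\nu_t\,H(dt)$ has transform $\int t\,dH+\zeta-\xi$. So it has density $\operatorname{Im}\zeta/\pi$ on $(0,\infty)$. On $\mathcal B$, the densities of $M_0,M_1,M_2$ are therefore $\operatorname{Im}\zeta/\pi$ times $I_0$, $I_1$ and $1+I_2$. This proves (a).

Outside $\mathcal B$, we have $\zeta(x)=t$ for $\nu_t$-almost every $x$, and $H$ contributes nothing to $M_2$. So there $M_1=\zeta M_0$, $M_2=\zeta^2M_0$ and $r=0$. On $\mathcal B$, the density of $r$ is $(I_0-I_1^2/(1+I_2))\operatorname{Im}\zeta/\pi\ge0$. Since $M_0$ has mass $|A|$, the first equality in (A.5) follows from (3.2). The others follow from $M_1=\varphi_*M_2$. ∎

**Proof of Theorem 1.** Condition on $W$. The projected classes are Gaussian, with Mahalanobis distance $D$ given by
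$$D^2=\max_{0\ne w\in W}\frac{(w^Td)^2}{w^T\Sigma w}.$$
Fisher's rule is affine invariant, so we may take the projected covariance to be the identity. Since $\dim W=o(\sqrt n)$, the reserved points estimate the means and the covariance within $o_P(1)$, in Euclidean and operator norm respectively. The unit normal $\hat w$ of the fitted rule then has inner product $D(1+o_P(1))+o_P(1)$ with the mean difference. The error in the midpoint is $o_P(1)$. These bounds are uniform in $D$, so
$$
\mathrm{Err}(\mathrm{RSLDA},\theta_n)=\mathbb E\,\Phi(-D/2)+o(1).\tag{A.6}
$$
This step does not use Assumption 3.

Take $m=\sqrt\rho\,d$ and $\hat m=\sqrt\rho\,\hat d$. Fix a finite sum $\varphi(x)=\sum_jb_j/(x+\lambda_j)$ with $\lambda_j>0$, and put $w=\sum_jb_je_j(S+\lambda_j)^{-1}\hat m$. By (A.3), concentration and Lemma 2,
$$
w^Tm=\beta^TS\varphi(S)\hat m+o_P(1)\to\int\varphi\,dM_1,\qquad
w^T\Sigma w=\hat m^TS\varphi(S)^2\hat m+o_P(1)\to\int\varphi^2dM_2.\tag{A.7}
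$$
If $\lambda_j=j$, then $w\in W$ for large $n$, and $\rho D^2\ge2w^Tm-w^T\Sigma w$.

The functions $1/(x+j)$ span a dense subspace of $L^2(M_2)$. Indeed, the Stieltjes transform of a compactly supported signed measure is analytic at infinity, so it vanishes identically if it vanishes at every $-j$. The theorem now follows from (A.5) and (A.6). ∎

## Appendix B. Proof of Theorem 2

Let $d_n,\Sigma_n$ belong to $\theta_n$. Draw $O$ from Haar measure on the orthogonal group, and put $d=Od_n$ and $\Sigma=O\Sigma_nO^T$. In Lemmas 3–5 we take $N=n$ and $\hat m\sim N(m,\Sigma/n)$ given $O$. A quantity is *observable* if it is a measurable function of $(Y,\hat m)$.

The next lemma is the information identity for the posterior of $O$. In random matrix theory such identities are called Schwinger–Dyson equations.

**Lemma 3.** Let $q,b$ be observable real vectors of norm $O_P(1)$, with $q^T\hat m=0$. Then
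$$
q^T(\Sigma^{-1}S-S\Sigma^{-1})b+(\hat m^Tb)\,q^T(\Sigma^{-1}\hat m-\beta)=o_P(1).
$$

*Proof.* We may assume $|q|,|b|\le1$. With $T=S+\hat m\hat m^T$, the posterior density of $O$ is proportional to $e^{nf(O)}$, where
$$f=-\tfrac12\operatorname{tr}\Sigma^{-1}T+\beta^T\hat m.$$
Let $\Omega=qb^T-bq^T$. Primes denote derivatives along $e^{u\Omega}O$ at $u=0$. Then
$$
f'=q^T(\Sigma^{-1}T-T\Sigma^{-1})b+(\hat m^Tq)(b^T\beta)-(\hat m^Tb)(q^T\beta),
$$
which equals the expression in the lemma. Since $\Omega$ has rank at most two, $|f''|\le C(\|T\|+|\hat m|)$.

By invariance of Haar measure, $\int e^{nf(e^{u\Omega}O)}dO$ does not depend on $u$. Differentiating twice gives $\mathbb E[n(f')^2+f''\mid Y,\hat m]=0$. Hence $\mathbb E(f')^2=O(1/n)$. ∎

We next show that $\Sigma^{-1}$ acts almost as a scalar inside a narrow spectral window of $S$. This is a coarse form of eigenstate thermalization. The device of subtracting a constant to cancel the leading singularity comes from that literature [3, 4].

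**Lemma 4.** Let $K\subset\mathcal B$ be compact. For each $\xi=x+i\eta$ with $x\in K$ and $0<\eta\le1$, there is $\vartheta\in\mathbb C$ such that $R=(S-\xi)^{-1}$ satisfies
$$
\limsup_n\mathbb E\big|R(\Sigma^{-1}-\vartheta)R\hat m\big|^2\le C_K\,\eta^{-2}.
$$

*Proof.* The expectation does not depend on $O$. Fix $\xi$ and $\vartheta$, and put
$$
R_\epsilon=\big(S+\epsilon(\Sigma^{-1}-\vartheta)-\xi\big)^{-1},\qquad
F_n(\epsilon_1,\epsilon_2)=\mathbb E\,\hat m^TR_{\bar\epsilon_1}^*R_{\epsilon_2}\hat m.
$$
These are analytic and bounded near the origin, uniformly in $n$. The expectation in the lemma equals $\partial_1\partial_2F_n(0,0)$.

By Montel's theorem, any subsequence has a further subsequence along which the numbers $e$ of Lemma 1 converge to an analytic function $e(\epsilon)$. Define
$$
\pi_\epsilon(t)=\frac1{e(\epsilon)t+\epsilon(1/t-\vartheta)-\xi},\qquad v_\epsilon(t)=e(\epsilon)\,t\,\pi_\epsilon(t).
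$$
The first identity in (A.2) gives $e(\epsilon)=1-\int v_\epsilon\,dH$. Write
$$
G=t\,\overline{\pi_{\bar\epsilon_1}}\,\pi_{\epsilon_2},\qquad
G'=\overline{v_{\bar\epsilon_1}}\,v_{\epsilon_2},\qquad \Gamma=\int G'\,dH.
$$
At the origin, $e=\xi/\zeta$ and $v=t/(t-\zeta)$. Taking imaginary parts in (3.1) gives
$$
1-\Gamma(0,0)=\eta/\operatorname{Im}\zeta>0.\tag{B.1}
$$
Multiply the second identity in (A.2) by $\Sigma$ and take the normalized trace. Near the origin this gives $\chi\to\int G\,dH/(1-\Gamma)$. By (A.1), $F_n$ converges, together with its derivatives, to
$$
F=\int G\,d(A+H)+\frac{\int G\,dH\ \int G'\,d(A+H)}{1-\Gamma}.\tag{B.2}
$$

It remains to choose $\vartheta$. Derivatives at $\epsilon=0$, written with dots, satisfy
$$
\dot v=-\frac{v^2}{te}\Big(\frac1t-\vartheta+\zeta\dot e\Big),\qquad \dot e=-\int\dot v\,dH.
$$
This is a linear equation for $\dot e$ with coefficient $(1-\int v^2dH)/e$. The coefficient is nonzero by (B.1), so the solution is unique. Set
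$$
h=\frac{\int|v|^2v\,t^{-2}\,dH}{\int|v|^2v\,t^{-1}\,dH},\qquad
\vartheta=h+\zeta\int\frac{v^2}{te}\Big(\frac1t-h\Big)dH.
$$
By uniqueness, $\dot v=-v^2(1/t-h)/(te)$. Hence $\int\bar v\dot v\,dH=0$, so both first derivatives of $\Gamma$ vanish at the origin.

On $K+i[0,1]$, the function $\zeta$ is bounded, and $\operatorname{Im}\zeta$ and $\operatorname{Im}v$ are bounded below by positive constants. Thus the denominator of $h$ stays away from zero. It follows that $e$, $1/e$, $v$, $\pi$ and their first derivatives are bounded uniformly in $\xi$. Equations (B.1) and (B.2) now give
$$|\partial_1\partial_2F(0,0)|\le C_K(1+\eta^{-1}+\eta^{-2}).\qquad∎$$

The two lemmas show that no observable direction detects anything beyond a spectral transform of $\hat m$. Write $V=V(H,A)$.

**Lemma 5.** For every $\varepsilon>0$ there is a bounded function $\varphi$ with the following property. For any observable unit vectors $\omega\in\mathbb R^n$, with probability at least $1-\varepsilon-o(1)$,
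$$
|Y\varphi(S)\hat m|\le\sqrt V+\varepsilon
\qquad\text{and}\qquad
\big|\omega^TY(\beta-\varphi(S)\hat m)\big|\le\varepsilon.
$$

*Proof.* **Choice of $\varphi$.** By Lemma 2(b), there is a finite union $K\subset\mathcal B$ of compact intervals with $r(K^c)\le\varepsilon^2/16$. On $K^c$, let $\varphi$ agree with a bounded continuous function such that $\int_{K^c}(\varphi-\varphi_*)^2dM_2\le\varepsilon^2/16$.

Partition $K$ into at most $C/\eta$ intervals $J_l$ of positive length at most $\eta$. Here and below, $C$ may depend on $K$ but not on $\eta$. Let $P_l$ be the spectral projection of $S$ for $J_l$. On $J_l$, let $\varphi$ be the constant
$$
\varphi_l=\frac{\int_{J_l}x^{-1}dM_1}{\int_{J_l}x^{-1}dM_2}.
$$
This is the limit in probability of $\beta^TP_l\hat m/|P_l\hat m|^2$. It is also an average of $\varphi_*$ over $J_l$. Since $\varphi_*$ is continuous on $K$, we have $\int_K(\varphi-\varphi_*)^2dM_2\le\varepsilon^2/16$ for small $\eta$. The first inequality of the lemma follows from Lemma 2.

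**Reduction to windows.** Put $\beta^\circ=\beta-\varphi(S)\hat m$. Lemma 2 gives
$$
|Y1_{K^c}(S)\beta^\circ|^2\to r(K^c)+\int_{K^c}(\varphi-\varphi_*)^2dM_2\le\varepsilon^2/8.\tag{B.3}
$$
Let $q_l$ be the component of $P_lY^T\omega$ orthogonal to $P_l\hat m$. Then $q_l$ is observable, lies in the range of $P_l$, and is orthogonal to $\hat m$. Also $\sum_l|q_l|^2\le\max K$. By the choice of $\varphi_l$, we have $\hat m^TP_l\beta^\circ=o_P(1)$, while $|P_l\hat m|$ has a positive limit. Therefore
$$
\omega^TY1_K(S)\beta^\circ=\sum_lq_l^T\beta+o_P(1).\tag{B.4}
$$

**One window.** Choose $x_l\in J_l$. Put $\xi_l=x_l+i\eta$, $R_l=(S-\xi_l)^{-1}$ and $\sigma_l=\hat m^TR_l\hat m$. Apply Lemma 3 with $b$ equal to the real and imaginary parts of $R_l\hat m$. This gives
$$
(1+\sigma_l)\,q_l^T\Sigma^{-1}\hat m-\sigma_l\,q_l^T\beta
=q_l^T(S-\xi_l)\Sigma^{-1}R_l\hat m+o_P(1).\tag{B.5}
$$
Because $q_l^T\hat m=0$, we may replace $\Sigma^{-1}$ on the right by $\Sigma^{-1}-\vartheta_l$, with $\vartheta_l$ from Lemma 4. The main term on the right is then $q_l^T(S-\xi_l)^2X_l$, where
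$$X_l=R_l(\Sigma^{-1}-\vartheta_l)R_l\hat m.$$
Its modulus is at most $2\eta^2|q_l||X_l|$.

By (A.1) and (A.4), $\sigma_l$ converges to the value at $\xi_l$ of
$$\frac\zeta\xi\int\frac{t}{t-\zeta}\,d(A+H).$$
This function is continuous up to $K$. On $K$ its imaginary part is $x^{-1}\operatorname{Im}\zeta\int t^2|t-\zeta|^{-2}d(A+H)>0$. Hence, for small $\eta$, we have $|1+\sigma_l|/\operatorname{Im}\sigma_l\le C$ with probability tending to one.

Both inner products on the left of (B.5) are real. Multiplying by $1+\bar\sigma_l$ and taking imaginary parts eliminates the first of them. We obtain
$$
|q_l^T\beta|\le C\eta^2|q_l||X_l|+o_P(1).
$$

**Summation.** By Cauchy–Schwarz,
$$\sum_l|q_l^T\beta|\le C\eta^2\Big(\sum_l|X_l|^2\Big)^{1/2}+o_P(1).$$
By Lemma 4, the limiting second moment of the main term is at most $C\eta^4\cdot\eta^{-1}\cdot\eta^{-2}=C\eta$. For a small fixed $\eta$, Markov's inequality bounds (B.4) in modulus by $\varepsilon/2$ with probability at least $1-\varepsilon-o(1)$. Together with (B.3), this proves the lemma. ∎

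**Proof of Theorem 2.** Put $c_0=n_1/n$, $c_1=-n_0/n$ and $\mu_y=c_yd$. This defines a prior on $\mathcal O_n$, and it suffices to bound its Bayes error from below. Write $\delta_n^2=d^T\Sigma^{-1}d$ and $\delta=\lim\delta_n$.

Let $X$ be the $(n+1)\times p$ matrix whose rows are the training points followed by the test point $x$. We work under the hypothesis that $x$ has label 0. The Bayes error is $\frac12\mathbb E\min(1,L)$, where
$$
L=\mathbb E[\ell\mid X],\qquad \ell=\exp\big(-d^T\Sigma^{-1}(x-c_0d)-\delta_n^2/2\big).
$$

*Separating the test point.* Given $O$, the mean of $X$ is $\mathbf c\,d^T$. The entries of $\mathbf c$ are $c_0$ or $c_1$ according to the labels, and $|\mathbf c|^2/n\to\rho$. Let the columns of $B$ be an orthonormal basis of $\mathbf c^\perp$. Set
$$
Y=\frac{B^TX}{\sqrt n},\qquad \tilde d=\frac{X^T\mathbf c}{|\mathbf c|^2},\qquad
\hat m=\frac{|\mathbf c|\,\tilde d}{\sqrt n},\qquad m=\frac{|\mathbf c|\,d}{\sqrt n}.
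$$
This is the model of Lemmas 3–5. The posterior of $O$ depends only on $(S,\hat m)$. Moreover $x=c_0\tilde d+\sqrt n\,Y^Tu$, where $u$ is the last row of $B$ and $|u|\to1$.

Given $O$ and $\hat m$, the law of $Y$ is invariant under left rotations. We may therefore replace $u$ by $|u|g/|g|$, with an independent $g\sim N(0,I_n)$, without changing the law of $(\ell,L)$. After this replacement, $L=\mathbb E[\ell\mid Y,\hat m,g]$.

Let $Z=\delta\,Y\beta/|Y\beta|$. Then $|Z-Y\Sigma^{-1}d|$ and $|Z-\rho^{-1/2}Y\beta|$ are $o_P(1)$. Also $d^T\Sigma^{-1}(\tilde d-d)=o_P(1)$. Hence $\ell-\ell'\to0$ in probability, where
$$\ell'=\exp(-g^TZ-\delta^2/2).$$
Both variables are lognormal with bounded parameters, so the convergence also holds in $L^1$.

Now $\mathbb E[\ell'\mid Y,\hat m,g]$ is the density, relative to $N(0,I_n)$, of the posterior mixture $\mathcal M$ of the laws $N(-Z,I_n)$. Thus the Bayes error equals
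$$
\tfrac12\,\mathbb E\big[1-\mathrm{TV}(N(0,I_n),\mathcal M)\big]+o(1).\tag{B.6}
$$

*Replacing the mixture by one Gaussian.* Let $\bar Z$ and $\Lambda$ be the posterior mean and covariance of $Z$. For independent posterior copies $Z_1,Z_2$, put $\Xi=(Z_1-\bar Z)^T(Z_2-\bar Z)$. It has posterior mean zero, and $|\Xi|\le4\delta^2$. Consequently
$$
\chi^2\big(\mathcal M\,\|\,N(-\bar Z,I_n)\big)=\mathbb E[e^{\Xi}\mid Y,\hat m]-1
\le e^{4\delta^2}\operatorname{tr}\Lambda^2\le\delta^2e^{4\delta^2}\|\Lambda\|.
$$
By the triangle inequality and Jensen's inequality, (B.6) is at least
$$
\Phi\big(-\mathbb E|\bar Z|/2\big)-C_\delta\big(\mathbb E\|\Lambda\|\big)^{1/2}-o(1).\tag{B.7}
$$

*Applying Lemma 5.* First take $\omega=\bar Z/|\bar Z|$, chosen arbitrarily if $\bar Z=0$. Then
$$
\mathbb E|\bar Z|=\mathbb E\,\omega^TZ\le\rho^{-1/2}(\sqrt V+2\varepsilon)+\delta\varepsilon+o(1).
$$
Next take $\omega$ to be a measurably chosen top eigenvector of $\Lambda$. Then $\|\Lambda\|$ is the posterior variance of $\omega^TZ$. It is at most the posterior squared error of the observable predictor $\rho^{-1/2}\omega^TY\varphi(S)\hat m$, clipped to $[-\delta,\delta]$. Hence
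$$
\mathbb E\|\Lambda\|\le\varepsilon^2/\rho+4\delta^2\varepsilon+o(1).
$$
Insert both bounds in (B.7). Letting $n\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

## Appendix C. Proofs of Theorems 4 and 5

Write $H_1=\gamma\delta_1$ and $v_z(t)=t/(t+z)$.

**Lemma 6.** Let $\alpha\ge0$, and take finitely many $b_j\ge0$ and $z_j>(\gamma-1)_+$. Put
$$
u(t)=\alpha t+\sum_jb_jv_{z_j}(t),\qquad
\mathcal N(t)=u(t)^2+\sum_{j,k}\frac{\gamma\,b_jb_k\,v_{z_j}(t)v_{z_k}(t)}{(1+z_j)(1+z_k)-\gamma}.
$$
For a pair in (4.1), define
$$\lambda_H(z)=z\Big(1-\int v_z\,dH\Big),\qquad \varphi(x)=\alpha+\sum_j\frac{b_j}{x+\lambda_H(z_j)}.$$
Then
$$
V(H,A)\ge2\int\varphi\,dM_1-\int\varphi^2dM_2\ge\int(2u-\mathcal N)\,dA-\gamma\,\mathcal N(1).
$$
The second inequality is an equality when $H=H_1$.

*Proof.* For $z>(\gamma-1)_+$ we have $\lambda_H(z)\ge z(1-\gamma/(1+z))>0$. For each $\lambda>0$, the equation $\lambda/z+\int v_z\,dH=1$ has exactly one positive root. Hence (3.1) gives $\zeta(-\lambda_H(z))=-z$, so
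$$\int\frac{d\nu_t}{x+\lambda_H(z)}=\frac1{t+z}.$$

Put $D_{jk}=\int v_{z_j}v_{z_k}\,dH$. The divided difference of $\lambda_H$ at $z_j,z_k$ is $1-D_{jk}$, with the derivative used when $z_j=z_k$. Partial fractions give
$$
t\int\varphi\,d\nu_t=u(t),\qquad
t^2\int\varphi^2d\nu_t=u(t)^2+\sum_{j,k}b_jb_kv_{z_j}(t)v_{z_k}(t)\frac{D_{jk}}{1-D_{jk}}.
$$
Now $D_{jk}\le\gamma/((1+z_j)(1+z_k))<1$, with equality in the first inequality for $H_1$. So the last expression is at most $\mathcal N(t)$. Since $\mathcal N$ is nondecreasing, $\int\mathcal N\,dH\le\gamma\mathcal N(1)$. Apply (A.5). ∎

For $H_1$, put $y=1-\zeta$. Equation (3.1) becomes $\xi=1+\gamma-y-\gamma/y$, and its imaginary part shows that $|y|\ge\sqrt\gamma$. The bulk is $((1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2)$. On it,
$$
\operatorname{Im}\zeta=\tfrac12\sqrt{4\gamma-(x-1-\gamma)^2},\qquad
|t-\zeta|^2=(1-t)x+t(\gamma-1+t).\tag{C.1}
$$

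**Proof of Theorem 4.** The hypothesis says that $1-\tau\le\gamma$, which implies $1-\tau<\sqrt\gamma$. Thus, for $H_1$, we have $|t-\zeta|\ge\sqrt\gamma-(1-\tau)>0$ for all $t\in[\tau,1]$. Each $\nu_t$ is therefore carried by the bulk. Hence $V(H_1,A)$ is the integral in (5.1), and $\varphi_*=I_1/(1+I_2)$. The integral is weakly continuous in $A$, so its minimum is attained.

Suppose first that $A$ has finite support. Let its atoms below 1 be $t_1<\dots<t_k$, with masses $A_i$. Put
$$
q_i=t_i\Big(\frac\gamma{1-t_i}-1\Big),\qquad c_i=\frac{A_it_i^2}{1-t_i},\qquad c_\infty=\frac{A(\{1\})}\gamma.
$$
Then $0\le q_1<\dots<q_k$, and
$$
I_1=c_\infty+\sum_i\frac{c_i/t_i}{x+q_i},\qquad I_2=c_\infty+\sum_i\frac{c_i}{x+q_i}.
$$
The rational function $1+I_2$ decreases between its poles. It therefore has $k$ simple zeros $-\lambda_j$, with $q_j<\lambda_j<q_{j+1}$ and $q_{k+1}=\infty$. At $x=-\lambda_j$,
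$$
I_1=I_1-\frac{1+I_2}{t_j}
=c_\infty-\frac{1+c_\infty}{t_j}+\sum_ic_i\,\frac{1/t_i-1/t_j}{q_i-\lambda_j}<0,
$$
because every term of the sum is nonpositive. Since $I_2'<0$, all residues of $\varphi_*$ are positive. Thus
$$
\varphi_*(x)=\frac{c_\infty}{1+c_\infty}+\sum_j\frac{b_j}{x+\lambda_j},\qquad b_j>0,\ \lambda_j>0.\tag{C.2}
$$
Each $\lambda_j$ equals $\lambda_{H_1}(z_j)$ for some $z_j>(\gamma-1)_+$. Lemma 6 now gives $V(H,A)\ge V(H_1,A)$.

For general $A$, take finitely supported measures converging weakly to $A$. Their functions (C.2) converge uniformly on the bulk to the function $\varphi_*$ of $(H_1,A)$. Apply Lemma 6 to $(H,A)$ with their coefficients, and pass to the limit. ∎

**Proof of Theorem 5.** For $A=a\delta_t$, we have $I_0-I_1^2/(1+I_2)=a/(|t-\zeta|^2+at^2)$. Equations (3.2) and (C.1), with the Stieltjes transform of the semicircle law, give
$$
V_*\le V(H_1,a\delta_t)=U(t),\qquad t\in[\tau,1].\tag{C.3}
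$$
For the reverse bound, use Lemma 6 with $\alpha=0$ and a single term $(b,z)$. With $y=1+z$, put
$$
g(t)=2bv_z(t)-\frac{b^2v_z(t)^2}{1-\gamma/y^2}.
$$
This is a concave function of the increasing function $v_z$. Therefore
$$
V_*\ge J(z,b):=a\min\{g(\tau),g(1)\}-\frac{\gamma b^2}{y^2-\gamma}.\tag{C.4}
$$
By (A.7), the ridge direction with penalty $\lambda_H(z)$ has strength at least $J(z,b)$.

*Part 1.* Take $b=a(1-\gamma)/(a+\gamma)$. Since $b<1-\gamma$, the function $g$ is increasing, so the minimum in (C.4) is at $\tau$. Direct calculation gives $J(0+,b)=V_F$ and
$$
\partial_zJ(0+,b)=\frac{2ab\gamma}{a+\gamma}\Big(\frac{1+a}{1-\gamma}-\kappa\Big).
$$
Thus $V_*\ge V_F$ always, with strict inequality if $\kappa<(1+a)/(1-\gamma)$.

Otherwise $t_*=(1-\gamma)/(1+a)$ lies in $[\tau,1]$. At this point $E_{t_*}=(1-t_*)(1+\gamma)$, so
$$U(t_*)=a\Big(1-\frac{\gamma}{1-t_*}\Big)=V_F.$$
Now (C.3) gives $V_*=V_F$.

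*Part 2.* The function $z\mapsto\kappa^2(\tau+z)(s-\gamma/(1+z))$ is strictly increasing on $z\ge(\gamma/s-1)_+$. It starts at $(\kappa(1-\gamma)-1)_+$ and tends to infinity. So there is a unique $z>(\gamma/s-1)_+$ with
$$
a\tau^2=(y-s)(s-\gamma/y),\qquad y=1+z.\tag{C.5}
$$
For this $z$, the conditions $a\le a_R$, $z\le z_R$ and $Q(z)\le0$ are equivalent.

Equation (C.5) says that $E_\tau=s(y+\gamma/y)$. Since $y>\sqrt\gamma$, it follows that $U(\tau)=ah$, where $h=1-\gamma/(sy)$. It also gives
$$
\frac{av_z(\tau)^2+\gamma/y^2}{1-\gamma/y^2}=\frac{av_z(\tau)^2}{h}.
$$
Hence $ag(\tau)-\gamma b^2/(y^2-\gamma)$ is maximized at $b=h/v_z(\tau)$, with value $ah$.

For this $b$, the inequality $g(\tau)\le g(1)$ is equivalent to $b(v_z(\tau)+v_z(1))\le2(1-\gamma/y^2)$. After clearing denominators, this reads
$$
(sy-\gamma)\big((1+\tau)y-s\big)-2s\tau(y^2-\gamma)\le0.
$$
The left side equals $Q(z)$. Thus $J(z,b)=U(\tau)$ when $a\le a_R$, and the bounds (C.3) and (C.4) meet.

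*Part 3.* Let $A$ attain the minimum in (5.1), and consider the pair $(H_1,A)$. Suppose a ridge direction has strength $V_*$ there. By (A.5), (A.7) and equality in Cauchy–Schwarz, $\varphi_*=b/(x+\lambda)$ on the bulk for some $b>0$.

Differentiating (5.1) towards $a\delta_t$ shows that $A$ is carried by the minimizers of
$$t\mapsto\int(2t\varphi_*-t^2\varphi_*^2)\,d\nu_t=g(t).$$
Since $g$ is strictly concave in $v_z$, the measure $A$ is carried by $\{\tau,1\}$. By (C.2), an atom at 1 would give $\varphi_*$ a positive constant term. Hence $A=a\delta_\tau$ and $g(\tau)\le g(1)$.

For this $A$, we have $\varphi_*=a\tau/(sx+E_\tau-s(1+\gamma))$. So $z$ solves (C.5), and $b$ is the maximizer found in Part 2. The inequality $g(\tau)\le g(1)$ then forces $a\le a_R$, a contradiction. ∎
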